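# Regulating Age-of-Information Competition without Money: A Cost-Blind Scheduler Asymptotically within 0.6% of the Optimum, and the Limit of All Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content platforms that buy real-time samples and send them through a shared network compete over age of information (AoI). Hao and Duan showed that this competition has an infinite price of anarchy in a preemptive queue. Their non-monetary remedies need repeated play and knowledge of all sampling costs but one. We keep their Poisson sampling, linear costs and exponential server, and let the network operator observe each stream's rate and drop or delay its packets.

We give a scheduler that knows no costs and charges nothing. Under it the one-shot game has a pure Nash equilibrium, and every equilibrium costs at most $\frac{170}{169}(1+\sqrt{2/n})^2$ times the optimum over all sampling rates and all causal scheduling policies. Here $n$ is the number of update streams, divided in any way among any number of platforms. The same factor holds for Bayesian equilibria with finite expected costs under any information structure, relative to the best rates that use the same information.

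We also show that the remaining loss cannot be removed entirely. For many single-stream platforms with i.i.d. private costs drawn once, the best worst-case ratio of mechanisms without money, one-shot or repeated, is a constant $\alpha^*$ defined by a one-dimensional menu problem. Prior-free mechanisms with dominant strategies approach it, and $1.001<\alpha^*<1.006$.

## I. Introduction

Navigation and news platforms pay crowds for observations and forward them to customers over a network of limited bandwidth. Freshness is measured by AoI, the time since the newest delivered update was generated [2]. A platform that samples faster lowers its own age and raises that of its rivals. The Internet service provider (ISP) usually has flat contracts with the platforms, so it cannot charge for this externality.

Hao and Duan [1] modeled this competition in a last-come-first-served (LCFS) queue with preemption and proved that its price of anarchy (PoA) is infinite. They then designed trigger strategies for the repeated game. With known costs, these target the LCFS social optimum when the platforms are patient. With one private cost, equal mean costs and patient platforms, they come within a factor $N/(N-1)$ of it for $N$ platforms. This leaves the underlying question open: how efficient can the system be made without money, when the ISP knows none of the costs?

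Later work on private sampling costs uses payments [3], [4]. Work without payments has treated random access [5], [6] and repeated spectrum sharing [7]. On the scheduling side, Saurav and Vaze [8] showed that a threshold rule is optimal for one Poisson source with a transmission cost and no service time. Constant-factor policies are known for many sources with random arrivals [9], [10], and asymptotically optimal policies are known in slotted models [11], [12]. These scheduling papers do not let the sources respond strategically to the policy.

Using the service discipline as the regulator is an idea of Shenker [13], and Mosk-Aoyama and Roughgarden [14] studied its worst-case efficiency for congestion costs. Recent non-monetary mechanisms for job scheduling appear in [15]. We show that for AoI this instrument recovers nearly all of the efficiency, and that no instrument without money always recovers all of it.

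The paper makes three contributions.

- *A cost-blind scheduler under complete information.* Section III gives an explicit scheduler with a pure equilibrium and PoA at most $\frac{170}{169}(1+\sqrt{2/n})^2$. The benchmark knows all costs and uses the best causal policy, so it is at least as demanding as the LCFS optimum of [1]. The bound is below $1.22$ at $n=200$ and below $1.035$ at $n=10^4$, and its limit is below $1.006$. It covers a duopoly with many streams as well as many small platforms.
- *The same guarantee under incomplete information.* Section IV-A extends the bound to Bayesian equilibria. Every cost may be private, costs may be correlated, and the ISP needs no prior. As in [1], the benchmark's rates use the same information as the platforms.
- *The exact asymptotic limit of regulation without money.* Section IV-B proves matching upper and lower bounds for many single-stream platforms with persistent i.i.d. private costs. The lower bound covers arbitrary messages, punishments and discount factors. We characterize the constant and show that it lies between $1.001$ and $1.006$, but we do not obtain a closed form.

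## II. System Model and Preliminary Results

There are $n$ update streams, such as the road segments covered by navigation services. They are partitioned into nonempty sets $S_1,\dots,S_N$ owned by $N$ platforms. In [1], each platform owns one stream. The owner of stream $j$ chooses its Poisson sampling rate $\lambda_j>0$ and pays $c_j>0$ per sample. We write $s_j=1/\lambda_j$.

The network is one exponential server of rate $\mu$. Equivalently, the packet in service completes at the next tick of an independent Poisson clock of rate $\mu$. A *causal policy* may use the past and independent randomness to store, drop or preempt packets, to idle, and to hold completed packets before release. The ISP observes the rates and chooses the policy. This is more control than in [1], where the policy is fixed to LCFS.

Ages start at zero. Let $\Delta_j$ be the limit superior of stream $j$'s expected time-average age. The platform costs and the social cost are

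$$\pi_i=\sum_{j\in S_i}(\Delta_j+c_j\lambda_j),\qquad \pi=\sum_{i=1}^N\pi_i .$$

The social optimum $\pi^{**}(c)$ is the infimum of $\pi$ over all rates and all causal policies.

### A. The Bandwidth Needed for a Given Age

For $0<r\le\lambda$, and for $(\lambda,\Delta)$ in the convex set $\mathcal B=\{\lambda>0,\ \Delta\ge1/\lambda\}$, define

$$A(\lambda,r)=\frac1{2r}+\frac r{2\lambda^2},\qquad R(\lambda,\Delta)=\frac1{\Delta+\sqrt{\Delta^2-\lambda^{-2}}}.$$

For fixed $\lambda$, these functions are inverse to each other. With $s=1/\lambda$, $X=1/r$ and $Y=\sqrt{\theta^2+s^2}$, we have

$$A(\lambda,r)+\frac{\theta^2r}2=Y+\frac{(X-Y)^2}{2X}.\tag{1}$$

It follows that

$$R(\lambda,\Delta)=\sup_{\theta>0}\frac{2}{\theta^2}\Big(\sqrt{\theta^2+\lambda^{-2}}-\Delta\Big),\tag{2}$$

so $R$ is convex on $\mathcal B$.

**Proposition II.1.** *Under any causal policy with finite ages, $(\lambda_j,\Delta_j)\in\mathcal B$ for all $j$, and $\sum_jR(\lambda_j,\Delta_j)\le\mu$.*

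The single-source tradeoff behind this bound is that of [8]. Appendix A gives a direct proof that allows storage and preemption.

A *gate of throughput $r_j$* admits a sample of stream $j$, discards that stream's samples for the next $1/r_j-s_j$ time units, and then reopens.

**Proposition II.2.** *Let $0<r_j\le\lambda_j$, $\sum_jr_j<\mu$ and $W\ge1/(\mu-\sum_jr_j)$. Gates of throughputs $r_j$ feeding a first-come-first-served (FCFS) queue give $\Delta_j\le A(\lambda_j,r_j)+W$ for every $j$. Holding each stream's completed packets for a suitable constant time gives equality.*

Appendix B contains the proof.

We will use the least cost of a stream that is charged $\theta^2/2$ per transmission:

$$g_\theta(c)=\min_{0<r\le\lambda}\Big\{A(\lambda,r)+c\lambda+\frac{\theta^2r}2\Big\}=\min_{s>0}\Big\{\sqrt{\theta^2+s^2}+\frac cs\Big\}.\tag{3}$$

This charge is only a device of the analysis. Writing $g=g_1$, we have $g_\theta(c)=\theta g(c/\theta^2)$. Proposition II.1, together with (3) and $A\ge1/(2r)$, gives

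$$\pi^{**}(c)\ge\sum_jg_\theta(c_j)-\frac{\theta^2\mu}2\quad\text{for all }\theta>0,\qquad \pi^{**}(c)\ge\frac{n^2}{2\mu}.\tag{4}$$

### B. A Baseline for Few Streams

A finite PoA is easy to obtain once the ISP distinguishes streams. The following elementary bound is better than our main bound when $n$ is small.

**Proposition II.3.** *Assign the clock ticks to the streams cyclically, and at each tick deliver the assigned stream's newest sample. Then $\lambda_j=c_j^{-1/2}$ is dominant, and the resulting social cost is at most $\frac{2n}{n+1}\pi^{**}$.*

*Proof.* Here $\Delta_j=s_j+(n+1)/(2\mu)$. This gives the dominant rates and

$$\pi=\Big(2\sum_j\sqrt{c_j}+\frac n\mu\Big)+\frac{n(n-1)}{2\mu}.$$

Under any policy, every delivered sample predates the last tick, so $\Delta_j\ge s_j+1/\mu$. Hence the bracket is at most $\pi^{**}$. Also, the $k$th smallest age is at least the time since the $k$th most recent tick, so $\pi^{**}\ge n(n+1)/(2\mu)$. Hence the last term is at most $\frac{n-1}{n+1}\pi^{**}$. ∎

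## III. Cost-Blind Scheduling under Complete Information

### A. Scheduler Design

**Definition III.1.** Let $K=\sqrt{2n}$. Given the rates, the *gate scheduler* works as follows.

- It finds the unique $\theta>0$ satisfying
$$\sum_j\frac1{X_j}+\frac K\theta=\mu,\qquad X_j=\sqrt{\theta^2+s_j^2}.\tag{5}$$
- It applies Proposition II.2 with $r_j=1/X_j$ and $W=\theta/K$, so that
$$\Delta_j=X_j-\frac{\theta^2}{2X_j}+\frac\theta K.\tag{6}$$

The term $K/\theta$ in (5) is spare bandwidth that keeps the queue short. The holding times depend only on the rates and $\mu$, and they are at most $\theta/K\le\sqrt{2/n}\,\Delta_j$.

**Theorem III.2.** *For every $\mu$, every cost vector and every partition of the streams, the one-shot game under the gate scheduler has a pure Nash equilibrium. Every such equilibrium satisfies*

$$\pi\le\beta_n\,\pi^{**}(c),\qquad \beta_n=\frac{170}{169}\Big(1+\sqrt{2/n}\Big)^2 .$$

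Existence is proved in Appendix D. For efficiency, we first compute the costs under which a given rate profile satisfies the equilibrium conditions. We then show that every profile is nearly optimal for those costs.

### B. The Costs Implied by a Rate Profile

Define

$$y_j=\frac{\theta^2}{X_j^2}\in(0,1),\qquad b_j=y_j^{3/2}+\frac Kn,\qquad w_i=\frac{\sum_{k\notin S_i}b_k}{\sum_kb_k}\in[0,1).$$

**Lemma III.3.** *For $j\in S_i$, we have $\partial\pi_i/\partial\lambda_j=c_j-\hat c_j(\lambda)$, where*

$$\hat c_j(\lambda)=\frac{s_j^3}{X_j}\Big(1+\frac{w_iy_j}2\Big).\tag{7}$$

*Proof.* Differentiating (5) gives $\partial\theta/\partial s_j=-s_jy_j/(X_j\sum_kb_k)$. At fixed $\theta$, (6) gives $\partial\Delta_j/\partial s_j=(s_j/X_j)(1+y_j/2)$. At fixed rates, it gives $\partial\Delta_k/\partial\theta=y_k^{3/2}/2+1/K=b_k/2$.

The total derivative of $\sum_{k\in S_i}\Delta_k$ in $s_j$ is therefore $(s_j/X_j)(1+w_iy_j/2)$. Multiply by $ds_j/d\lambda_j=-s_j^2$. ∎

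The minimizer in (3) satisfies $c=s^3/X$. Selfishness thus enters only through the factor $1+w_iy_j/2$. This factor is appreciable only when $y_j$ is large, and then sampling is a small part of the stream's cost. The next lemma, proved in Appendix C, quantifies the resulting loss.

**Lemma III.4.** *Let $\theta,s>0$ and $w\in[0,1]$. Put $X=\sqrt{\theta^2+s^2}$, $y=\theta^2/X^2$, $c=(s^3/X)(1+wy/2)$ and $U=X-\theta^2/(2X)+c/s$. Then*

$$g_\theta(c)\ge\frac{169}{170}\,U+\frac{\theta^2}{2X}.$$

### C. Efficiency of the Equilibria

Write $\pi(\lambda;c)$ for the social cost of the rates $\lambda$ under the gate scheduler.

**Proposition III.5.** *Every rate profile $\lambda$ satisfies $\pi(\lambda;\hat c)\le\beta_n\pi^{**}(\hat c)$, where $\hat c=\hat c(\lambda)$.*

*Proof.* Take $\theta$ from (5), and set

$$D=\sum_jg_\theta(\hat c_j)-\frac{\theta^2\mu}2+K\theta .$$

Let $U_j$ be the quantity in Lemma III.4 for stream $j$. Since $n/K=K/2$, we have $\pi(\lambda;\hat c)=\sum_jU_j+K\theta/2$. Summing the lemma over the streams and using (5) gives

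$$D\ge\frac{169}{170}\sum_jU_j+\frac{K\theta}2\ge\frac{169}{170}\,\pi(\lambda;\hat c).$$

Now take any rates $\lambda'$ and any causal policy with finite ages $\Delta'$. Let $\pi'$ be their social cost under $\hat c$. Put $r_j'=R(\lambda_j',\Delta_j')$ and $\varepsilon=\sqrt{2/n}$. Substituting $(\lambda_j',r_j')/(1+\varepsilon)$ into (3) gives

$$g_\theta(\hat c_j)\le(1+\varepsilon)(\Delta_j'+\hat c_j\lambda_j')+\frac{\theta^2r_j'}{2(1+\varepsilon)}.$$

Apply Proposition II.1, maximize over $\theta$, and then use (4):

$$D\le(1+\varepsilon)\pi'+K\theta-\frac{\varepsilon\mu\theta^2}{2(1+\varepsilon)}\le(1+\varepsilon)\Big(\pi'+\varepsilon\frac{n^2}{2\mu}\Big)\le(1+\varepsilon)^2\pi'.$$

Combining the two bounds on $D$ proves the claim. ∎

At a Nash equilibrium, Lemma III.3 gives $\hat c=c$. This proves the bound in Theorem III.2.

The constant $170/169\approx1.0059$ is nearly tight for this scheduler. Take $n$ single-stream platforms with $\lambda_j=1$, $\mu=n/2+K/\sqrt3$ and $c=\hat c(\lambda)$. Appendix D shows that stationary points are best responses, so this is an equilibrium. As $n\to\infty$, we have $c_j\to11/16$, and the cost per platform tends to $31/16$. Proposition II.2 with rates $9/10$ and throughputs $1/2$ gives the limit $1+\frac{25}{81}+\frac{99}{160}$. The ratio of the two exceeds $1.005$.

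## IV. Regulation without Money under Incomplete Information

### A. Bayesian Equilibria of the Gate Scheduler

Let the cost vector be random. Platform $i$ observes a $\sigma$-field $\mathcal F_i$ that determines its own costs, and its strategy is an $\mathcal F_i$-measurable vector of rates. Costs and signals may be correlated in any way. Signals may include random devices, so mixed and correlated equilibria are covered.

**Theorem IV.1.** *Let $\lambda$ be a Bayesian equilibrium with finite expected costs under the gate scheduler. Let $\lambda'$ be any strategy profile, served with ages $\Delta'$ by causal policies that may depend on all costs and signals. Then*

$$\mathbb E\,\pi(\lambda;c)\le\beta_n\,\mathbb E\sum_j(\Delta_j'+c_j\lambda_j').$$

The proof uses only first-order deviations, in the spirit of local smoothness [16].

*Proof.* Fix $j\in S_i$ and an event $E\in\mathcal F_i$. Consider the deviation that multiplies $\lambda_j$ by $e^u$ on $E$. By (7), $\lambda_j\hat c_j\le\frac32s_j$ at every profile. At the equilibrium, $s_j\le\Delta_j$ and $c_j\lambda_j$ are integrable. We may therefore differentiate under the expectation at $u=0$, which gives

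$$\mathbb E[\mathbf 1_E\,\lambda_j(c_j-\hat c_j)]=0 .$$

Hence $\mathbb E[\hat c_j\mid\mathcal F_i]=c_j$. Both $\lambda_j$ and $\lambda_j'$ are positive and $\mathcal F_i$-measurable, so

$$\mathbb E[\hat c_j\lambda_j]=\mathbb E[c_j\lambda_j],\qquad \mathbb E[\hat c_j\lambda_j']=\mathbb E[c_j\lambda_j'].$$

Proposition III.5 gives $\pi(\lambda;\hat c)\le\beta_n\sum_j(\Delta_j'+\hat c_j\lambda_j')$ at every realization. Take expectations. ∎

With finitely many signals, a mixed equilibrium exists by Glicksberg's theorem, because Appendix D confines best responses to compact boxes.

### B. The Limit of All Mechanisms

We now ask whether a more elaborate mechanism can remove the remaining loss. In this subsection each platform owns one stream, so $n=N$. Each cost is drawn once and observed only by its owner.

A *mechanism without money* is any game, with arbitrary messages and randomization, that selects rates and a causal policy in each round. As in [1], rounds are long enough for the ages to equal their long-run averages. A platform's cost is the discounted average of its round costs, with a common discount factor $\delta\in[0,1)$. The case $\delta=0$ is one-shot play.

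**Definition IV.2.** A *menu* on a set $C$ of costs assigns to each $c\in C$ a pair $(\lambda(c),\Delta(c))\in\mathcal B$ such that

$$U(c):=\Delta(c)+c\lambda(c)\le\Delta(c')+c\lambda(c')\qquad\text{for all }c,c'\in C .$$

Write $r(c)=R(\lambda(c),\Delta(c))$. The menu is *$\alpha$-good* if

$$U(c)+\frac\alpha2\,r(c)\le\alpha\,g(c)\qquad\text{for all }c\in C.\tag{8}$$

Let $\alpha^*$ be the infimum of the $\alpha>0$ for which an $\alpha$-good menu on $(0,\infty)$ exists.

**Theorem IV.3.**

1. *The infimum is attained, and $1.001<\alpha^*\le170/169$.*
2. *For each $\alpha<\alpha^*$, there are a finitely supported distribution $F$ and an $m>0$ with the following property. If costs are i.i.d. with law $F$, $\mu=mN$, and $N$ is large, then every Bayesian equilibrium of every mechanism without money has expected social cost at least $\alpha\,\mathbb E\pi^{**}$. The mechanism may know $F$, and $\delta$ is arbitrary.*
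3. *For each $\alpha>\alpha^*$, all large $N$ and every $\mu$, there is a randomized one-shot mechanism without money that uses no prior and has dominant strategies. Its expected social cost is at most $\alpha\,\pi^{**}(c)$ for every cost vector $c$.*

Appendix E contains the proof. The comparison rates used for part 2 depend only on each platform's own cost, so that lower bound also applies to the benchmark of Theorem IV.1.

The obstruction is a screening problem of the kind studied by Mirrlees [17]. The optimum gives more bandwidth to platforms that sample cheaply. A platform with a slightly higher cost then gains by imitating them. Preventing this requires distorting either the rates or the bandwidth shares.

Persistence of the costs matters. Part 2 does not cover patient platforms whose costs are redrawn in every round, where decisions can be linked across rounds [18].

## V. Conclusion

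With Poisson sampling, linear costs and an exponential server, the ISP can regulate AoI competition through scheduling alone. It needs no payments, cost information or repeated play, and with many streams the equilibrium loss is below $0.6\%$. With many platforms and persistent private costs, every mechanism without money loses more than $0.1\%$ in the worst case. The gate scheduler is therefore asymptotically within half a percentage point of the best possible guarantee. The best guarantee for a small number of streams remains open.

## Appendix A: Proof of Proposition II.1

Holding completed packets only increases ages, so assume there is no holding. Let $M_j(T)$ count stream $j$'s completions up to time $T$. Choose times $T\to\infty$ along which $\mathbb EM_j(T)/T\to r_j$ for every $j$. Then $\sum_jr_j\le\mu$. It suffices to prove

$$\Delta_j+\frac{\theta^2r_j}2\ge\sqrt{\theta^2+s_j^2}\qquad\text{for all }\theta>0.\tag{9}$$

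Indeed, letting $\theta\to0$ gives $\Delta_j\ge s_j$, and (2) gives $R(\lambda_j,\Delta_j)\le r_j$.

Drop the index $j$. Put $Y=\sqrt{\theta^2+s^2}$, $\tau=Y-s$ and $p=\theta^2/2=Y\tau-\tau^2/2$. Define

$$h(x)=\begin{cases}Yx-x^2/2,&0\le x\le\tau,\\ p+s(x-\tau),&x\ge\tau.\end{cases}$$

This function is concave and continuously differentiable, and it satisfies

$$s\le h'\le Y,\qquad h(x)\le p+s(x-\tau),\qquad x+h'(x)-\lambda(h(x)-p)^+=Y.\tag{10}$$

Let $x$ be the age at the receiver and $a\le x$ the age of the newest sample. Use the potential

$$H(x,a)=\min\{h(x),\,p+h(a)\}.$$

A completion replaces $x$ by a value in $[a,x]$, so it lowers $H$ by at most $p$. A new sample resets $a$ to zero. Between events both ages grow at unit speed, and the right derivative $\dot H$ is that of a branch attaining the minimum. We claim that

$$x+\dot H+\lambda\big(H(x,0)-H(x,a)\big)\ge Y.\tag{11}$$

On the branch $h(x)$, this is the identity in (10). On the branch $p+h(a)$, we have $H(x,0)=p$ and $h(a)\le h(x)-p\le s(x-\tau)$. The left side is then $x+h'(a)-\lambda h(a)\ge\tau+s=Y$.

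Integrating (11) and compensating the Poisson arrivals gives

$$\mathbb E\int_0^Tx(t)\,dt+p\,\mathbb EM(T)+\mathbb EH(x(T),a(T))\ge YT .$$

The last expectation is at most $p+Ys$. Dividing by $T$ proves (9). ∎

## Appendix B: Proof of Proposition II.2

We may start the gates and the queue in steady state, using random initial timers and dummy packets. The admitted streams are independent renewal processes. A gap $G$ of stream $j$ is a constant plus an exponential variable of mean $s_j$, so

$$\mathbb EG=\frac1{r_j},\qquad \frac{\mathbb EG^2}{2\,\mathbb EG}=A(\lambda_j,r_j).$$

The mean residual life of $G$ never exceeds $\mathbb EG$. Hence the stationary time $G_e$ since the last admission satisfies

$$\Pr(G_e>u)=r_j\int_u^\infty\Pr(G>v)\,dv\le\Pr(G>u).$$

We compare the queue seen by an arrival with the stationary queue, a classical type of comparison [19]. The number of packets in the system just before time $0$ is

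$$Q=\sup_{u\ge0}\big\{\text{admissions in }[-u,0)-\text{ticks in }[-u,0)\big\}.$$

Looking back from a fixed time, stream $j$ has independent gaps distributed as $G_e,G,G,\dots$. Looking back from one of its own admissions, it has gaps $G,G,G,\dots$, while the other streams and the clock keep their stationary laws. Lengthening the first gap cannot increase $Q$. So the number $Q^j$ found by an admitted packet of stream $j$ is stochastically at most $Q$.

Let $\rho=\sum_jr_j/\mu$. Equating the rates of upward and downward crossings at all levels from $k$ on gives

$$\mu\Pr(Q\ge k+1)=\sum_jr_j\Pr(Q^j\ge k)\le\mu\rho\Pr(Q\ge k).$$

Thus $\mathbb EQ^j\le\mathbb EQ\le\rho/(1-\rho)$. Given the past, the packet's system time $T$ has mean $(1+Q^j)/\mu$, so $\mathbb ET\le W$.

The same monotonicity shows that $\mathbb E[T\mid G]$ is nonincreasing in the preceding gap $G$. Hence $\mathbb E[GT]\le\mathbb EG\,\mathbb ET$. The FCFS age formula [2] now gives

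$$\Delta_j=\frac{\mathbb EG^2/2+\mathbb E[GT]}{\mathbb EG}\le A(\lambda_j,r_j)+W .$$

Delaying all releases of a stream by a constant adds that constant to its age and affects no other stream. ∎

## Appendix C: Proof of Lemma III.4

By scaling, take $\theta=1$. Put $k=1+wy/2$ and $q=s^2/X=X(1-y)$. Define

$$\varphi(u)=\sqrt{1+s^2e^{2u}},\qquad \Phi(u)=\varphi(u)+kqe^{-u}.$$

Then $\Phi(0)=U+1/(2X)$ and $\min\Phi=g(c)$. We must show that $L=\Phi(0)-\min\Phi$ is at most $U/170$.

Differentiation gives

$$\varphi'=\varphi-\varphi^{-1},\qquad \varphi''=\varphi-\varphi^{-3},\qquad \varphi'''=\varphi-\varphi^{-1}+3\varphi^{-3}-3\varphi^{-5}.$$

At $u=0$ these equal $q$, $q(1+y)$ and $q(1+3y^2)$. All three increase with $u$. For the third, the derivative with respect to $\varphi$ is $1+v(1-9v+15v^2)$ with $v=\varphi^{-2}\le1$, and the quadratic in parentheses is at least $-0.35$.

The function $\Phi$ is convex with $\Phi'(0)=-q(k-1)\le0$, so its minimum lies in $u\ge0$.

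If $y\le1/6$, use $\Phi''\ge q$ on $u\ge0$. Since $q\le U$, this gives $L\le q(k-1)^2/2\le U/288$.

If $y\ge1/6$, then $\Phi'''\ge q(1+3y^2-k)\ge0$ on $u\ge0$. Hence $\Phi''\ge q(1+y+k)$ there. Since $U=X(1-y/2+k(1-y))$,

$$\frac LU\le\frac{(1-y)(k-1)^2}{2(1+y+k)\big(1-y/2+k(1-y)\big)}\le\frac{y^2(1-y)}{2(4+3y)(4-2y-y^2)}.$$

The second step holds because the middle expression increases in $k\ge1$, and $k\le1+y/2$. The right side is at most $1/170$, because

$$8\big[(4+3y)(4-2y-y^2)-85y^2(1-y)\big]=(4y-3)^2(41y+14)+2-y>0 .\qquad∎$$

## Appendix D: Proof of Existence in Theorem III.2

By (5), $\theta\le\bar\theta:=(n+K)/\mu$. By (7),

$$\frac{s_j^3}{\sqrt{\bar\theta^2+s_j^2}}\le\hat c_j\le\frac32s_j^2 .$$

So $\partial\pi_i/\partial\lambda_j$ is negative for small $\lambda_j$ and positive for large $\lambda_j$, uniformly in all other rates. Best responses therefore exist, lie in a fixed compact box, and are stationary points.

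We show that platform $i$ has only one stationary point when its rivals' rates are fixed. Its best response is then single-valued and continuous, and Brouwer's theorem gives an equilibrium.

Treat $\theta>0$ and $w\in[0,1]$ as free parameters. For $j\in S_i$, the condition $c_j=\hat c_j$ reads

$$c_j=X_j^2(1-y_j)^{3/2}\Big(1+\frac{wy_j}2\Big)=\theta^2(1-y_j)^{3/2}\Big(\frac1{y_j}+\frac w2\Big).\tag{12}$$

The last expression decreases from $\infty$ to $0$ as $y_j$ runs over $(0,1)$. So (12) determines $y_j$, $X_j$ and $s_j$ as smooth functions of $(\theta,w)$. Put

$$e_j=\frac{wy_j}{2+wy_j},\qquad a_j=\frac{3y_j}{2(1-y_j)}-e_j .$$

Since $e_j\le y_j/2$, we have $a_j>2e_j\ge0$. Logarithmic differentiation of (12) gives

$$2(1+a_j)\,d\ln X_j=2a_j\,d\ln\theta-e_j\,d\ln w,\qquad (1+a_j)\,d\ln y_j=2\,d\ln\theta+e_j\,d\ln w.\tag{13}$$

For fixed $w$, the left side of (5) thus decreases strictly from $\infty$ to $0$ in $\theta$. Hence (5) has a unique smooth solution $\theta(w)$. If $N=1$, then $w=0$ and we are done.

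Otherwise $w>0$. Let $\xi=d\ln\theta/d\ln w$, and consider how the terms of (5) change as $w$ grows.

- If $\xi\le0$, every term is nondecreasing, and those of platform $i$ strictly increase.
- If $\xi\ge1/4$, every term is nonincreasing, and $K/\theta$ strictly decreases.

Both cases contradict (5), so $0<\xi<1/4$.

By (13), $B_{\rm in}=\sum_{j\in S_i}b_j$ increases with $w$. A rival stream has $d\ln y_k/d\ln w=2(1-y_k)\xi<1/2$. So $B_{\rm out}=\sum_{k\notin S_i}b_k$ satisfies $d\ln B_{\rm out}/d\ln w<3/4$, and $w/B_{\rm out}$ increases. The remaining condition $w=w_i$ is

$$w+\frac w{B_{\rm out}}\,B_{\rm in}=1 .$$

Its left side is strictly increasing, so it has at most one solution. ∎

## Appendix E: Proof of Theorem IV.3

A menu on $(0,\infty)$ can be *rescaled by $\theta$* by giving type $c$ the pair $(\lambda(c/\theta^2)/\theta,\ \theta\Delta(c/\theta^2))$. The result is again a menu. If the original is $\alpha$-good, the rescaled menu satisfies

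$$U(c)+\frac{\alpha\theta^2}2\,r(c)\le\alpha\,g_\theta(c).\tag{14}$$

Let $\lambda^\circ(c)$ and $r^\circ(c)$ be the minimizers in (3) for $\theta=1$, and put $U^\circ=g-r^\circ/2$. With $z=1/\lambda^\circ$ and $Z=\sqrt{1+z^2}$,

$$c=\frac{z^3}Z,\qquad r^\circ=\frac1Z,\qquad U^\circ=\frac{1+4z^2}{2Z},\qquad g'(c)=\frac1z,\qquad \frac{dc}{dz}=\frac{z^2(2+Z^{-2})}Z.\tag{15}$$

### A. Bounds on the Constant

*Upper bound.* Offer the age $X-1/(2X)$ for the rate $\lambda=1/s$, where $X=\sqrt{1+s^2}$. Its derivative in $\lambda$ is minus the right side of (12) with $\theta=w=1$, so this age is convex in $\lambda$. The best choice of type $c$ therefore solves (12). By Lemma III.4, these choices form a $\frac{170}{169}$-good menu.

*Lower bound.* Suppose an $\alpha$-good menu exists with $\alpha\le1.001$, and rescale it by $\theta=\alpha^{-1/2}$. By (3), $\alpha g_\theta\le\alpha U^\circ+r^\circ/2$. So (14) gives

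$$\ell(c):=U(c)+\frac{r(c)}2-g(c)\le\frac{1+4z^2}{2000Z}.\tag{16}$$

Write $s=1/\lambda(c)$, $X=1/r(c)$ and $Y=\sqrt{1+s^2}$. Using (1) and $Y^2Z^2-(1+sz)^2=(z-s)^2$, we obtain

$$\ell(c)=\frac{(X-Y)^2}{2X}+\frac{(z-s)^2}Z\Big(\frac zs+\frac1{YZ+1+sz}\Big).\tag{17}$$

If $s\le z\le3/4$, the last bracket is at least $1+1/(2Z^2)\ge1.32$.

Let $c_-$ and $c_+$ correspond to $z=1/4$ and $z=3/4$. We bound $r(c_-)-r(c_+)$ in two incompatible ways.

First, $U$ is concave with supergradient $\lambda(c)$, so $U(c_+)-U(c_-)=\int_{c_-}^{c_+}\lambda\,dc$. By (15) and $\ell\ge0$,

$$\frac{r(c_-)-r(c_+)}2\le\ell(c_-)+\int_{1/4}^{3/4}(z-s)\,\frac zs\,\frac{2+Z^{-2}}Z\,dz .$$

The integrand is nonpositive where $s\ge z$. Where $s<z$, (16) and (17) give $z-s\le0.0195\sqrt{1+4z^2}$, and hence $z/s<1.1$. With $v=Z^{-2}\ge16/25$,

$$\sqrt{1+4z^2}\;\frac{2+Z^{-2}}Z=\sqrt{4-3v}\,(2+v)<3.81,$$

because the middle expression decreases for $v>2/9$. The integral is therefore below $0.041$. Also $\ell(c_-)<0.00061$ by (16). Thus

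$$r(c_-)-r(c_+)<0.084.\tag{18}$$

Second, we bound the two endpoints separately.

At $z=1/4$, (16) and (17) give $(z-s)^2z/s\le0.000625$. This forces $s<0.28$, so $Y<1.0385$. If $X\ge1.075$, the first term of (17) would be at least $0.0365^2/2.15>0.00061$. Hence $r(c_-)>1/1.075>0.93$.

At $z=3/4$, we have $Z=5/4$ and $\ell\le0.0013$. Suppose $X<Z$. Convexity gives $Z-X\le(Y-X)^++0.6(z-s)^+$, and (17) gives

$$\ell\ge\frac{((Y-X)^+)^2}{2.5}+((z-s)^+)^2 .$$

By Cauchy–Schwarz, $(Z-X)^2\le0.0013\,(2.5+0.36)<0.061^2$. So in all cases $X>1.189$, and $r(c_+)<0.842$.

These bounds give $r(c_-)-r(c_+)>0.088$, contradicting (18).

*Attainment.* For $\alpha\in[1,2]$, condition (8) confines type $c$ to the compact set $\{(\lambda,\Delta)\in\mathcal B:\Delta+c\lambda\le2g(c)\}$. Each constraint in Definition IV.2 is closed and involves at most two types. Tychonoff's theorem shows that the infimum is attained, and therefore $\alpha^*>1.001$.

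### B. No Mechanism Does Better

Fix $\alpha'$ with $\max\{1,\alpha\}<\alpha'<\alpha^*$. By the same compactness, some finite set $C$ has no $\alpha'$-good menu.

Consider the vectors in $\mathbb R^C$ that dominate $U+\alpha'r/2-\alpha'g$ for some menu on $C$. They form a convex set, because $R$ is convex and the menu constraints are linear. This set misses the nonpositive orthant. Separation gives a probability vector $F$ on $C$ such that every menu on $C$ satisfies

$$\mathbb E_F\,U\ge\alpha'\,\mathbb E_F\,[\,g-r/2\,].\tag{19}$$

A menu on the support of $F$ extends to $C$ by giving each other type its preferred pair. So (19) holds for those menus too. Set $m=\mathbb E_Fr^\circ$.

Take any equilibrium of any mechanism. We may assume that its expected cost is finite. For platform $i$ of type $c$, let $(\lambda_i(c),\Delta_i(c))$ be its expected discounted average rate and age. This pair lies in $\mathcal B$ by convexity. Since types are independent, type $c$ obtains the pair of type $c'$ by playing the strategy of $c'$ throughout. These pairs therefore form a menu.

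Proposition II.1 holds in every round, so Jensen's inequality gives $\sum_i\mathbb E_Fr_i\le\mu=mN$. Summing (19) over the platforms shows that the expected social cost is at least

$$\alpha'N(\mathbb E_Fg-m/2)=\alpha'N\,\mathbb E_FU^\circ .$$

To bound the optimum, fix $\varepsilon\in(0,1)$. Use the rates $\lambda^\circ(c_i)$ and the throughputs $\kappa r^\circ(c_i)$, where

$$\kappa=\min\Big\{1,\ \frac{(1-\varepsilon)\mu}{\sum_ir^\circ(c_i)}\Big\}.$$

By Proposition II.2, platform $i$ then has cost at most $U^\circ(c_i)/\kappa+1/(\varepsilon\mu)$. We have $\kappa\ge(1-\varepsilon)m$, and $\kappa\to1-\varepsilon$ almost surely. Bounded convergence, followed by $\varepsilon\to0$, gives $\limsup_N\mathbb E\pi^{**}/N\le\mathbb E_FU^\circ$. This proves part 2.

### C. A Prior-Free Mechanism Approaching the Constant

We post rescaled menus one at a time. The scale is adjusted by the dual gradient method familiar from online allocation in random order [20].

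Choose the time unit so that $\mu=N$, and take an $\alpha^*$-good menu. Since $g(c)\le\sqrt2+c$, condition (8) gives $r(c)\le2g(c)<5$ for $c\le1$, and $r(c)\le\lambda(c)\le\alpha^*g(c)/c<5$ for $c\ge1$. So every throughput in the menu rescaled by $\theta$ is at most $5/\theta$.

Fix $\varepsilon\in(0,1/2)$, set $p_1=\varepsilon^2/2$, and order the platforms uniformly at random. The platform in position $t$, whose cost we call $c_t$, chooses a pair from the menu rescaled by $\theta_t=\sqrt{2p_t}$. If that pair has throughput $r_t$, set

$$p_{t+1}=\max\big\{p_1,\ p_t+(r_t-1+\varepsilon)/\sqrt N\big\}.$$

*Feasibility and incentives.* We have $|r_t-1+\varepsilon|\le5/\varepsilon$. If $p_t\ge50$, then $r_t\le1/2$ and $p_t$ does not rise. So for large $N$, whatever the platforms choose, $p_t\le51$ and

$$\sum_tr_t\le(1-\varepsilon)N+51\sqrt N\le N-1/\varepsilon .$$

By Proposition II.2, the ISP can give every platform exactly its chosen age plus $\varepsilon$. A platform that does not sample at its chosen rate is not served. A platform's choice cannot affect its own menu, so choosing the pair meant for its type is dominant.

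*Efficiency.* By (14), the social cost is at most

$$\varepsilon N+\alpha^*\sum_t\big(g_{\theta_t}(c_t)-p_t\big)+\alpha^*\sum_tp_t(1-r_t).\tag{20}$$

For the last sum, expand the inequality

$$(p_{t+1}-p_1)^2\le\big(p_t-p_1+(r_t-1+\varepsilon)/\sqrt N\big)^2$$

and add over $t$. This gives $\sum_t(p_t-p_1)(1-\varepsilon-r_t)\le25\sqrt N/(2\varepsilon^2)$. Hence

$$\sum_tp_t(1-r_t)\le52\varepsilon N+O_\varepsilon(\sqrt N).$$

For the first sum, put $f_c(\theta)=g_\theta(c)-2\sqrt c$. This function is $1$-Lipschitz and vanishes at $\theta=0$, and every $\theta_t$ lies in $[0,11]$. Let $\bar f$ be its average over all $N$ platforms.

Given the first $t-1$ platforms, $\theta_t$ is fixed, and the next platform is uniform among the remaining $k=N-t+1$. These form a uniformly random subset. At a fixed $\theta$, their average of $f_c(\theta)$ differs from $\bar f(\theta)$ by at most $11/\sqrt k$ in expectation. Using a grid of mesh $\varepsilon$, the expected largest difference over $[0,11]$ is at most $2\varepsilon+O_\varepsilon(k^{-1/2})$. Summing over $t$ and applying (4) gives

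$$\mathbb E\sum_t\big(g_{\theta_t}(c_t)-p_t\big)\le\mathbb E\sum_t\Big(\frac1N\sum_jg_{\theta_t}(c_j)-p_t\Big)+2\varepsilon N+O_\varepsilon(\sqrt N)\le\pi^{**}+2\varepsilon N+O_\varepsilon(\sqrt N).$$

So (20) has expectation at most $\alpha^*\pi^{**}+56\varepsilon N+O_\varepsilon(\sqrt N)$, uniformly in the costs. Since $\pi^{**}\ge N/2$ by (4), taking $\varepsilon$ small and then $N$ large proves part 3. ∎
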